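# How Far Can an Unwinding-Free Quaternion Sliding Mode Controller Turn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazdanshenas and Faieghi proposed an unwinding-free quaternion sliding mode controller in which each body axis has its own sliding-surface slope and its own adaptive switching gain. This paper asks how much rotation that controller can accumulate while removing an attitude error $\theta_0<\pi$. We study the attitude loop with an exact model, no disturbances and no actuator limits. (i) With equal slopes and a start from rest, the supremum over error axes and tunings is exactly $6\arccos(\cos^{1/3}(\theta_0/2))$, which tends to $3\pi$ as $\theta_0\to\pi$. The adaptive controller approaches it when its gains start below their thresholds, and constant gains can already exceed a full turn. (ii) On a sliding surface with $k$ distinct slopes, the supremum over attitudes and slopes is exactly $k\pi$. (iii) If the slopes satisfy $4/\lambda_1+1/\lambda_2<1/\lambda_3$, the rotation from rest has no bound that is uniform in the initial attitude and the switching gains. The extreme examples use widely separated gains. For the published constant-gain free-flight tuning, the rotation from rest is at most $1.12\,\theta_0$.

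## I. Introduction

### A. Motivation

Any two attitudes differ by at most a half-turn. A quaternion controller that ignores the double cover of $\mathrm{SO}(3)$ may instead turn the vehicle through almost $2\pi$. This is called unwinding, and the usual remedy is to multiply the error quaternion by the sign of its scalar part.

The controller in [1] combines this remedy with two per-axis features: a diagonal matrix of slopes, and three switching gains that adapt independently. Both features move the Euler axis of the error. The sign factor selects the nearer target, but it does not determine the length of the route.

It is therefore natural to ask how long the route can be. In particular, can an unwinding-free controller turn farther than the full revolution it was designed to prevent?

### B. Contributions

We call the integral of the angular speed error the *travel*. For the disturbance-free, unsaturated attitude loop with an exact model, we prove the following.

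i. For equal slopes and a start from rest, we find the worst-case travel from every initial attitude with error below $\pi$, over all positive tunings and initial gains. Its supremum is $3\pi$, although the error angle never exceeds its initial value.

ii. For motion on a sliding surface with $k$ distinct slopes, the travel is at most $\theta_0+(k-1)\pi$, whatever the ratios of the slopes. Its supremum is $k\pi$, although the error angle decreases monotonically.

iii. For an explicit open set of slopes, including $\operatorname{diag}(6,6,1)$, suitable initial attitudes and constant switching gains make the travel from rest arbitrarily large.

Each feature alone thus costs up to three half-turns, while the two together admit no bound. We also bound the travel in terms of the spread of the gains.

## II. Related Work

### A. Unwinding-free attitude control

Bhat and Bernstein [2] explained the topological origin of unwinding, and Mayhew, Sanfelice and Teel [3] removed it robustly by hysteresis. The sliding variable of [1] comes from Lopez and Slotine [4], who use a scalar slope; see also [5]. With a scalar slope, the motion on the sliding surface is a shortest rotation.

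The closest analysis is that of Dong, Wu and Zhang [6], who consider both the sliding phase and the reaching phase of rest-to-rest maneuvers. Their criterion is monotonicity of the error angle. This determines the travel when the Euler axis is fixed. Theorem 2 shows that, when the axis moves, monotone errors are compatible with three half-turns.

### B. Geometry and length of closed-loop paths

Wie, Weiss and Arapostathis [7] chose quaternion feedback gains that produce eigenaxis rotations. Markdahl et al. [8] designed a kinematic law that moves one body axis along a geodesic, and solved its closed loop exactly. These works construct laws with good paths. We are not aware of an earlier worst-case length bound over per-axis tunings.

In $\mathbb R^d$, Gupta, Balakrishnan and Ramdas [9] showed that the worst path length for gradient flows of separable quasiconvex functions is of order $\sqrt d$ times the initial distance. We borrow two ideas from that setting: comparison with the $\ell^1$ length, and widely separated rates in examples. The small-angle limit of Theorem 1 is this factor $\sqrt3$.

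At large angles, the quaternion components are coupled and need not be monotone, and the damping vanishes as the error approaches $\pi$. The proofs below deal with these effects.

## III. Preliminaries

### A. Notations

We write the error quaternion as $\mathbf q_e=(w,\mathbf v)\in\mathbb S^3$, the error angle as $\theta=2\arccos|w|$, and the angular velocity error as $\boldsymbol\omega_e$. The initial values of $w$ and $\theta$ are $w_0$ and $\theta_0$. Norms are Euclidean, and $x_+=\max\{x,0\}$.

### B. Closed-loop dynamics

The error kinematics and the sliding variable of [1] are

$$\dot w=-\tfrac12\mathbf v\cdot\boldsymbol\omega_e,\qquad \dot{\mathbf v}=\tfrac12(w\boldsymbol\omega_e+\mathbf v\times\boldsymbol\omega_e),\qquad \mathbf s=\boldsymbol\omega_e+\boldsymbol\Lambda\operatorname{sgn}_+(w)\mathbf v,\tag{1}$$

where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, and $\operatorname{sgn}_+$ is the sign function with value $1$ at zero. With exact inertia and no disturbance, the torque law of [1] gives

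$$\dot s_i=-K_i\tanh(s_i/\phi_i)\tag{2}$$

while $w\ne0$. In the variant called QSMC, the $K_i$ are constant. In the adaptive variant, AQSMC,

$$\dot K_i=\begin{cases}\gamma_i|s_i|\tanh(|s_i|/\phi_i-\epsilon_i),&K_i>K_i^{\rm th},\\ \mu_i,&K_i\le K_i^{\rm th}.\end{cases}\tag{3}$$

A *tuning* is a choice of positive values for these parameters and for the $K_i(0)$. We interpret (3) in the Filippov sense. Then $K_i\ge\min\{K_i(0),K_i^{\rm th}\}$, so each $|s_i|$ decreases to zero.

Put $\mathbf u=\boldsymbol\Lambda^{-1}\mathbf s$ and use $t/2$ as the new time, which only rescales the tuning. While $w>0$,

$$\dot w=\mathbf v\cdot\boldsymbol\Omega,\qquad \dot{\mathbf v}=-w\boldsymbol\Omega-\mathbf v\times\boldsymbol\Omega,\qquad \boldsymbol\Omega=\boldsymbol\Lambda(\mathbf v-\mathbf u).\tag{4}$$

Equations (2) and (3) do not involve $\mathbf q_e$, so we may regard $\mathbf u$ as an input to (4). We may also relabel the axes, since the equations keep their form under signed permutations of determinant one.

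### C. Standard tools

*Continuous dependence.* By Gronwall's inequality, the solution of (4) and $\int\|\boldsymbol\Omega\|dt$ depend continuously on the data over bounded time intervals. The data are $\mathbf q_e(0)$, the matrix $\boldsymbol\Lambda$ (zero entries allowed), and a uniformly bounded input $\mathbf u$ in the $L^1$ norm.

*Kantorovich inequality* [10]. If $\mathbf A$ is symmetric positive definite with condition number at most $M$, then

$$\|\mathbf x\|\,\|\mathbf A\mathbf x\|\le C(M)\,\mathbf x^\top\mathbf A\mathbf x,\qquad C(M)=\frac{1+M}{2\sqrt M}.\tag{5}$$

*Majorization* [11]. Let $\mathbf x$ and $\mathbf y$ be nonnegative vectors with equal sums. Suppose that, for every $m$, the sum of the $m$ largest entries of $\mathbf x$ is at most the corresponding sum for $\mathbf y$. Then $\|\mathbf x\|\le\|\mathbf y\|$.

*Averaging* [12]. Consider $\dot{\mathbf y}=r\mathbf F(\mathbf y,\chi,r)$, $\dot\chi=\omega_0+rf(\mathbf y,\chi,r)$, where $\omega_0>0$ and the functions are smooth and $2\pi$-periodic in $\chi$. Let $\bar{\mathbf y}$ start at $\mathbf y(0)$ and follow the $\chi$-average of $\mathbf F(\cdot,\chi,0)$. If $\bar{\mathbf y}$ stays in the open domain of definition on $[0,T]$, then $\mathbf y(t)-\bar{\mathbf y}(rt)=O(r)$ uniformly on $[0,T/r]$.

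## IV. Problem Statement

The travel $L$ is the integral of $\|\boldsymbol\omega_e\|$ over physical time. For a fixed reference, it is the total angle through which the vehicle turns. In the time of (4),

$$L=2\int_0^\infty\|\boldsymbol\Omega\|\,dt.$$

This is twice the length of the curve $\mathbf q_e$. Hence, if the curve visits $\mathbf p_0,\dots,\mathbf p_m$ in order, then

$$L\ge2\sum_{j=1}^m\arccos(\mathbf p_{j-1}\cdot\mathbf p_j).\tag{6}$$

**Problem Statement:** *Determine the supremum of $L$ under the following assumptions, for motions that start at rest ($\boldsymbol\omega_e(0)=\mathbf 0$) or on the sliding surface ($\mathbf s(0)=\mathbf 0$).*

**Assumption 1.** The inertia is known, there is no disturbance, and the commanded torque is applied exactly. All slopes are positive.

**Assumption 2.** $0<\theta_0<\pi$. We choose the sign of $\mathbf q_e$ so that $w_0>0$.

A start at rest means $\mathbf u(0)=\mathbf v(0)$. A start on the sliding surface gives $\mathbf u\equiv\mathbf 0$. We treat unequal switching gains first, then unequal slopes, and finally both together. The first two parts involve the function

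$$B(\theta_0)=6\arccos\!\big(\cos^{1/3}(\theta_0/2)\big).$$

## V. Unequal Switching Gains

Let $\boldsymbol\Lambda=\lambda\mathbf I$. After another rescaling of time and of the tuning, we may take $\lambda=1$. Put $e=\|\mathbf v-\mathbf u\|$. Since $\mathbf v\times\boldsymbol\Omega$ is orthogonal to $\boldsymbol\Omega$, (4) gives

$$\dot w=\tfrac12\big(\|\mathbf v\|^2-\|\mathbf u\|^2+e^2\big),\qquad \dot e\le-we+\|\dot{\mathbf u}\|\tag{7}$$

almost everywhere. The second relation is an equality on intervals where $\mathbf u$ is constant.

Integrating it directly would give a bound that diverges as $w_0\to0$. We instead turn (7) into a pursuit problem, and use the classical fact that a pursuer stays in any closed convex set containing its starting point and its target.

**Lemma 1 (Pursuit bound).** *Consider (4) with $\boldsymbol\Lambda=\mathbf I$, $w_0>0$ and an absolutely continuous input with $\mathbf u(0)=\mathbf v(0)$. Suppose $D(t)=\int_0^t\|\dot{\mathbf u}\|\le X_*$ for all $t$. Let $\Psi:[0,X_*]\to[0,1)$ be continuous and nonincreasing, with $X^2-\Psi(X)$ convex. If $\|\mathbf u(t)\|^2\le\Psi(D(t))$ for all $t$, then $w\ge\sqrt{1-\Psi(0)}$ at all times, and*

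$$L\le2\int_0^{X_*}\frac{dX}{\sqrt{1-\Psi(X)}}.$$

*Proof.* Work on the maximal initial interval where $w>0$, and set $X(t)=\int_0^twe$. By (7), $0\le X+e\le D$. Define

$$\mathbf P=\big(X,\;X^2-\|\mathbf v\|^2\big),\qquad \mathbf Q=\big(X+e,\;(X+e)^2-\|\mathbf u\|^2\big).$$

Using $\frac{d}{dt}\|\mathbf v\|^2=-2w\dot w$ and (7), we obtain the identity

$$\dot{\mathbf P}=w(\mathbf Q-\mathbf P),\qquad \mathbf P(0)=\mathbf Q(0).$$

Thus $\mathbf P(t)$ is a weighted average of earlier values of $\mathbf Q$.

Because $\|\mathbf u\|^2\le\Psi(D)\le\Psi(X+e)$, the point $\mathbf Q$ stays in the closed convex set

$$\{(x,y):0\le x\le X_*,\ y\ge x^2-\Psi(x)\}.$$

So does $\mathbf P$. Therefore $w^2\ge1-\Psi(X)\ge1-\Psi(0)>0$, and the interval is $[0,\infty)$. The bound follows from $L=2\int\dot X/w\,dt$. ∎

The proof has a geometric meaning. The map $(X,w)\mapsto(X,X^2+w^2-1)$ straightens the geodesics of the hyperbolic upper half-plane. The point $(X,w)$ follows a hyperbolic pursuit curve, and $L/2$ is the hyperbolic area above that curve.

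Label the axes so that the numbers $a_i=|v_i(0)|$ satisfy $a_1\le a_2\le a_3$. Put $R_0=w_0$ and

$$R_j=\sqrt{w_0^2+a_1^2+\dots+a_j^2},\qquad L^\star=2\sum_{j=1}^3\arccos\frac{R_{j-1}}{R_j}.$$

**Theorem 1 (Exact travel for equal slopes).** *Under Assumptions 1 and 2, let $\boldsymbol\Lambda=\lambda\mathbf I$ and $\boldsymbol\omega_e(0)=\mathbf 0$.*

i. *For every QSMC or AQSMC tuning, $\theta(t)\le\theta_0$ and $L\le L^\star\le B(\theta_0)<3\pi$.*

ii. *Fix the initial attitude, $\lambda$ and the $\phi_i$. The supremum of $L$ over the remaining AQSMC parameters, with $K_i(0)<K_i^{\rm th}$ allowed, equals $L^\star$. For every $\theta_0$, some initial attitude has $L^\star=B(\theta_0)$.*

iii. *For QSMC, the supremum of $L$ over initial attitudes and gains is at least $13\pi/6$.*

iv. *Let $c_i=K_i\tanh(s_i/\phi_i)/s_i$, extended continuously to $s_i=0$. If $\max_ic_i\le M\min_ic_i$ at all times, then $L\le C(M)\theta_0$.*

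*Proof. Part (i).* Put $X_0=0$ and $X_j=a_1+\dots+a_j$. Define

$$\Psi(X)=(X_j-X)^2+\sum_{i>j}a_i^2\qquad\text{for }X_{j-1}\le X\le X_j.$$

This function is continuous and nonincreasing, with $\Psi(0)=1-w_0^2$. The function $X^2-\Psi(X)$ is piecewise affine with nondecreasing slopes $2X_j$, so it is convex.

Let $d=\sum_i(a_i-|u_i|)$. Each $|u_i|$ is nonincreasing, so $D\le d\le X_3$. Choose $j$ with $d\in[X_{j-1},X_j]$, and compare $(|u_1|,|u_2|,|u_3|)$ with

$$\mathbf y=(0,\dots,0,X_j-d,a_{j+1},\dots,a_3).$$

Both vectors have sum $X_3-d$. The $m$ largest entries of $\mathbf y$ add up to the smaller of $X_3-d$ and the sum of the $m$ largest $a_i$. The corresponding sum of the $|u_i|$ exceeds neither number. Majorization gives $\|\mathbf u\|^2\le\Psi(d)\le\Psi(D)$.

Lemma 1 now yields $w\ge w_0$ and

$$L\le2\sum_j\int_{X_{j-1}}^{X_j}\frac{dX}{\sqrt{R_j^2-(X_j-X)^2}}=2\sum_j\arcsin\frac{a_j}{R_j}=L^\star.$$

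The angles $\alpha_j=\arccos(R_{j-1}/R_j)$ satisfy $\prod_j\cos\alpha_j=w_0$. Concavity of $\ln\cos$ gives $\sum_j\alpha_j\le3\arccos w_0^{1/3}$, that is, $L^\star\le B(\theta_0)$.

For later use, (7) also gives

$$e(t)\le\int_0^t\exp\big(-w_0(t-t')\big)\,\|\dot{\mathbf u}(t')\|\,dt'.\tag{8}$$

In particular, $\mathbf q_e$ converges to the identity.

*Part (ii).* We use the thresholds in (3) as timers. Fix $T>0$ and take

$$K_j(0)=\delta,\quad K_j^{\rm th}=2\delta,\quad \mu_j=\frac{\delta}{jT},\quad \epsilon_j=\delta,\quad \gamma_j=\frac1\delta.$$

The gain $K_j$ reaches its threshold at time $jT$. Until then, $u_j$ changes by $O(\delta)$.

Fix $a>0$ and let $\delta$ be small. After time $jT$, as long as $|u_j|\ge a$, the derivative $\dot K_j$ is at least a positive constant times $1/\delta$. By (2), $|u_j|$ falls below $a$ within a time $O(\sqrt\delta)$, and it never grows again.

Thus, as $\delta\to0$, the input converges in $L^1[0,4T]$ to a step input whose $j$th component drops from $v_j(0)$ to zero at time $jT$. By continuous dependence, it suffices to study that input, and $w\ge w_0$ still holds. On $(jT,(j+1)T)$,

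$$\dot w=\tfrac12(R_j^2-w^2+e^2),\qquad \dot e=-we.\tag{9}$$

Just before each step, $e\le2\exp(-w_0T)$. Hence the value of $(w,e)$ just after step $j$ tends to $(R_{j-1},a_j)$ as $T\to\infty$.

From that point, (9) has the solution $(w,e)=R_j(\cos\alpha,\sin\alpha)$ with $\dot\alpha=-e$. The angle $\alpha$ decreases from $\alpha_j$ to zero, so $\int e\,dt=\alpha_j$. By continuous dependence and Fatou's lemma, the lower limit of the travel as $T\to\infty$ is at least $2\sum_j\alpha_j=L^\star$.

Finally, take $R_j=w_0^{1-j/3}$. Then $a_j^2=R_j^2(1-w_0^{2/3})$ increases with $j$, as required, and $L^\star=B(\theta_0)$.

*Part (iii).* Take $\mathbf v(0)=(a_1,a_2,a_3)$ and $(K_1,K_2,K_3)=(\delta^{-1},\delta,\delta^2)$, and let $\delta\to0$. On bounded intervals, $\mathbf u\to(0,a_2,a_3)$ in $L^1$. By (9), the motion first accumulates a travel arbitrarily close to $2\alpha_1$ and arrives arbitrarily close to $(R_1,0,a_2,a_3)$.

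At time $\delta^{-3/2}$, we have $\mathbf u\to(0,0,a_3)$. At that time $e\to0$ by (8), because $|\dot u_2|+|\dot u_3|\le2\delta$ and $\int_1^\infty|\dot u_1|\to0$. The motion therefore passes near $(R_2,0,0,a_3)$ before converging to the identity. By (6),

$$\liminf_{\delta\to0}L\ge2\big[\alpha_1+\arccos(R_1R_2+a_3^2)+\arccos R_2\big].$$

Let $a_2=a_3$, $a_1\to0$ and $w_0/a_1\to0$. The right side tends to $2(\pi/2+\pi/3+\pi/4)=13\pi/6$.

*Part (iv).* Write $C=C(M)\ge1$. Since $\dot{\mathbf u}=-\operatorname{diag}(c_i)\mathbf u$, (5) gives $\|\dot{\mathbf u}\|\le-C\frac{d}{dt}\|\mathbf u\|$. Lemma 1 applies with $\Psi(X)=(\|\mathbf v(0)\|-X/C)^2$ and $X_*=C\|\mathbf v(0)\|$. It yields $L\le2C\arcsin\|\mathbf v(0)\|=C\theta_0$. ∎

The worst case $B(\theta_0)$ is asymptotic to $\sqrt3\,\theta_0$ for small errors. It exceeds a half-turn above about $99^\circ$, and a full turn above about $165.6^\circ$.

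The bounds in part (i) use only that each $|s_i|$ is nonincreasing. They remain valid under disturbances and model errors whenever the componentwise reaching condition $s_i\dot s_i\le0$ holds throughout the motion.

## VI. Unequal Slopes on the Sliding Surface

On the sliding surface, $\boldsymbol\Omega=\boldsymbol\Lambda\mathbf v$ and $\dot w=\mathbf v^\top\boldsymbol\Lambda\mathbf v$. The error angle decreases monotonically to zero. However, the term $\mathbf v\times\boldsymbol\Lambda\mathbf v$ makes the Euler axis precess.

The axis turns out to obey a Landau–Lifshitz equation with increasing damping. The following lemma, proved in the Appendix, bounds its motion independently of the anisotropy.

**Lemma 2 (Motion of the Euler axis).** *Let $\mathbf A=\operatorname{diag}(1,b,0)$ with $0\le b\le1$. For a unit vector $\mathbf n$, put*

$$h=\mathbf n^\top\mathbf A\mathbf n,\qquad \mathbf g=\mathbf A\mathbf n-h\mathbf n,\qquad G=\|\mathbf g\|.$$

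*Suppose that, on an interval $[0,\sigma_*)$,*

$$\mathbf n'=-\kappa\mathbf g-\mathbf n\times\mathbf g,\qquad \kappa'\ge h,\tag{10}$$

*where $\kappa>0$ is continuously differentiable and tends to infinity at $\sigma_*$. Then $\int_0^{\sigma_*}G\,d\sigma\le\pi$. If $b\in\{0,1\}$, the integral is at most $\pi/2$.*

**Theorem 2 (One half-turn per distinct slope).** *Under Assumptions 1 and 2, let $\mathbf s(0)=\mathbf 0$, and let $\boldsymbol\Lambda$ have exactly $k$ distinct diagonal entries. Then*

$$L\le\theta_0+(k-1)\pi.$$

*The supremum of $L$ over these matrices and all initial attitudes is $k\pi$. For $k=3$, the supremum at a fixed $\theta_0$ is at least $B(\theta_0)$.*

*Proof.* If $k=1$, the Euler axis is constant and $L=\theta_0$. Otherwise, order the slopes as $\lambda_1\ge\lambda_2\ge\lambda_3$, and put $\Delta=\lambda_1-\lambda_3>0$.

*Upper bound.* Write $\boldsymbol\Lambda=\lambda_3\mathbf I+\Delta\mathbf A$ and $(w,\mathbf v)=(\sin\beta,\mathbf n\cos\beta)$. Introduce the time $d\sigma=\Delta\cos\beta\,dt$ and the damping $\kappa=\tan\beta$. Then (4) becomes

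$$\beta'=h+\lambda_3/\Delta,\qquad \mathbf n'=-\kappa\mathbf g-\mathbf n\times\mathbf g.$$

The angle $\beta$ increases from $(\pi-\theta_0)/2$ to $\pi/2$, and $\kappa'\ge\beta'\ge h$. Lemma 2 gives

$$L=2\int\sqrt{\beta'^2+G^2}\,d\sigma\le\theta_0+2\int G\,d\sigma\le\theta_0+(k-1)\pi.$$

*Lower bound for $k=3$.* Let $\alpha=\arccos w_0^{1/3}$, and define

$$\mathbf p_2=(\cos\alpha,0,0,\sin\alpha),\quad \mathbf p_1=\mathbf p_2\cos\alpha+(0,0,\sin\alpha,0),\quad \mathbf p_0=\mathbf p_1\otimes(\cos\alpha,\sin\alpha,0,0).$$

The scalar part of $\mathbf p_0$ is $w_0$. Consecutive points in the list $\mathbf p_0,\mathbf p_1,\mathbf p_2,(1,0,0,0)$ are at spherical distance $\alpha$.

Start at $\mathbf p_0$ with $\boldsymbol\Lambda=\operatorname{diag}(1,\delta,0)$. For $\delta=0$, the solution is $\mathbf p_1\otimes(\cos\zeta,\sin\zeta,0,0)$ with $\dot\zeta=-\cos^2\alpha\sin\zeta$, and it converges to $\mathbf p_1$. For small $\delta>0$, the motion therefore passes near $\mathbf p_1$.

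To locate its later position, put

$$N=\frac{wv_3+v_1v_2}{w^2+v_1^2}.$$

Differentiating along (4) and using $\|\mathbf q_e\|=1$ gives

$$\dot N=-\frac{2\delta\,wv_1v_2}{(w^2+v_1^2)^2},\qquad \dot w=v_1^2+\delta v_2^2.$$

The case $\delta=0$ shows that $N(\mathbf p_0)=N(\mathbf p_1)=\tan\alpha$. In general, $|\dot N|\le\sqrt\delta\,\dot w/w^3$, so $|N-\tan\alpha|\le\sqrt\delta/(2w_0^2)$ at all times.

Since $\dot w$ is integrable, there are arbitrarily late times at which $v_1$ and $v_2$ are arbitrarily small. At such times $v_3/w$ is close to $N$. For small $\delta$, the motion thus passes near $\mathbf p_2$ after passing near $\mathbf p_1$.

By continuous dependence, both visits persist for a sufficiently small positive third slope. The motion then converges to the identity. By (6), the supremum of $L$ is at least $6\alpha=B(\theta_0)$, which tends to $3\pi$ as $\theta_0\to\pi$.

*Lower bound for $k=2$.* Start at $\mathbf p_2\otimes(\cos\alpha,\sin\alpha,0,0)$ with $\boldsymbol\Lambda=\operatorname{diag}(1,\delta,\delta)$. For small $\delta$, the motion passes near $\mathbf p_2$ and then converges to the identity. The supremum is at least $4\alpha$ for every $\alpha<\pi/2$. ∎

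## VII. Unequal Slopes and Unequal Switching Gains

Theorems 1 and 2 might suggest a universal bound for the whole controller. There is none. A slowly decaying component of $\mathbf s$ can hold the error near $180^\circ$, where precession is almost undamped. The vehicle then performs a long coning motion of small amplitude.

**Theorem 3 (Unbounded travel from rest).** *Under Assumption 1, fix any positive $\phi_i$ and any slopes that, after relabeling, satisfy*

$$\frac4{\lambda_1}+\frac1{\lambda_2}<\frac1{\lambda_3}.\tag{11}$$

*For every $\ell>0$, there are an initial attitude with $\theta_0<\pi$ and constant positive switching gains for which the motion from rest accumulates a travel greater than $\ell$ before any sign change of $w$.*

*Proof.* We first study a limiting input, then construct a solution of its averaged dynamics, and finally return to positive gains.

*Step 1: The limiting input.* For small $r>0$, and a number $W_0\in(0,1)$ to be chosen, take

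$$\mathbf q_e(0)=\Big(rW_0,\ \sqrt{1-r^2},\ r\sqrt{1-W_0^2},\ 0\Big),\qquad \mathbf u\equiv\big(\sqrt{1-r^2},0,0\big).\tag{12}$$

Write $(w,v_2,v_3)=r(W,x,y)$ and $H=\lambda_2x^2+\lambda_3y^2$. The unit norm constraint gives

$$v_1-u_1=\tfrac12r^2(1-W^2-x^2-y^2)+O(r^4).$$

On bounded sets, (4) becomes a system that is smooth in $r$:

$$\begin{aligned}\dot W&=r\big[H+\tfrac{\lambda_1}2(1-W^2-x^2-y^2)\big]+O(r^2),\\ \dot x&=\lambda_3y-r\lambda_2Wx+O(r^2),\\ \dot y&=-\lambda_2x-r\lambda_3Wy+O(r^2).\end{aligned}$$

For $H>0$, put $(\sqrt{\lambda_2}\,x,\sqrt{\lambda_3}\,y)=\sqrt H(\cos\chi,-\sin\chi)$. Then

$$\dot\chi=\sqrt{\lambda_2\lambda_3}+O(r),\qquad \dot H=-2rW(\lambda_2^2x^2+\lambda_3^2y^2)+O(r^2).$$

Define $H_*$ by

$$\frac1{H_*}=\frac1{2\lambda_2}+\frac1{2\lambda_3}-\frac2{\lambda_1}.$$

Condition (11) says exactly that $0<H_*<\lambda_2$. With $z=H/H_*$, the averaged system is

$$W'=\tfrac{\lambda_1}2(1-W^2-z),\qquad z'=-(\lambda_2+\lambda_3)Wz.\tag{13}$$

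*Step 2: A solution whose amplitude stays positive.* Put $\nu=\lambda_1/(\lambda_2+\lambda_3)$ and

$$J(z)=\int_1^z\xi^{\nu-2}d\xi,\qquad Z(z)=z\big(1-J(z)\big).$$

Then $dZ/dz=-\nu J=\nu(Z-z)/z$. Along (13),

$$\big(1-W^2-Z(z)\big)'=-\lambda_1W\big(1-W^2-Z(z)\big),$$

so the curve $1-W^2=Z(z)$ is invariant. Also, $Z(1)=1$, and $Z<1$ for $z>1$.

Since $\nu>0$, we have $J(\infty)>1$. There is therefore a $z_0>1$ with $Z(z_0)/z_0=H_*/\lambda_2$. Choose $W_0=\sqrt{1-Z(z_0)}\in(0,1)$. The initial state (12) then has $H=\lambda_2(1-W_0^2)=H_*z_0$, so it lies on the invariant curve.

On the part of this curve where $z\ge1$, we have $W=0$ exactly when $z=1$. That point is an equilibrium and cannot be reached in finite time. The averaged solution consequently satisfies $W>0$ and $1<z\le z_0$ at all times.

Fix $T>0$. By averaging, for small $r$ the true solution satisfies $w>0$ and $H>H_*$ throughout $[0,T/r]$. Since $\lambda_3<\lambda_2$, we have $\|\boldsymbol\Omega\|\ge r\sqrt{\lambda_3H}$. The travel on this interval is at least $2T\sqrt{\lambda_3H_*}$. Choose $T$ so that this exceeds $\ell$, and then fix $r$.

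*Step 3: Positive constant gains.* Start the controller from rest at the attitude in (12), with $(K_1,K_2,K_3)=(\delta,\delta^{-1},1)$. Then $u_3\equiv0$, and as $\delta\to0$ the input converges in $L^1[0,T/r]$ to the one in (12). By continuous dependence, $w$ stays positive on this interval and the travel exceeds $\ell$ for small $\delta$. ∎

For example, $\boldsymbol\Lambda=\operatorname{diag}(6,6,1)$ satisfies (11). Its sliding motions all travel less than $2\pi$ by Theorem 2. The unbounded travel is therefore invisible to an analysis of the sliding surface alone.

## VIII. Evaluation of the Published Tunings

We now apply the bounds to the QSMC parameters listed in [1], still under Assumptions 1 and 2. The figures are analytical bounds; no experiments were performed.

### A. Free flight

The tuning is $\boldsymbol\Lambda=8\mathbf I$, $K_i=400$ and $(\phi_1,\phi_2,\phi_3)=(3.33,3.33,5)$. From rest, $|s_i|\le8$, so

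$$\frac{\tanh1.6}{8}\le\frac{c_i}{400}\le\frac1{3.33}.$$

Theorem 1(iv) applies with $M=2.61$ and gives $L\le1.12\,\theta_0$.

### B. Gimbal

Both gimbal tunings have slope ratios below $1.371$. On the sliding surface, (5) gives $2\|\boldsymbol\Lambda\mathbf v\|\le-C(1.371)\,\dot\theta$, so $L\le1.013\,\theta_0$. Condition (11) requires a slope ratio above $5$, and neither tuning satisfies it.

## IX. Conclusion

Resolving the sign ambiguity of quaternions does not limit a maneuver to one turn. In the nominal attitude loop of [1], the supremum of the travel is exactly $3\pi$ for equal slopes and a start from rest. It is also exactly $3\pi$ on the sliding surface with arbitrary slopes. When both slopes and switching gains may differ between axes, the travel from rest is unbounded.

The results give a design rule for the nominal loop: use equal slopes and keep the three reaching rates within a factor $M$ of each other. The travel from rest is then at most $C(M)\theta_0$. The adaptation law (3) does not impose such a ratio by itself.

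Three questions remain open. The exact supremum for equal slopes and constant gains lies in $[13\pi/6,3\pi]$. We have not shown that $B(\theta_0)$ is also an upper bound on the sliding surface. Finally, we have proved only that (11) is sufficient for unbounded travel.

## Appendix: Proof of Lemma 2

If $G$ vanishes at some time, then $\mathbf n$ is constant and there is nothing to prove. Assume $G>0$, so that $0<h<1$, and put $S(\sigma)=\int_0^\sigma G$. Direct calculation gives $h'=-2\kappa G^2$ and

$$\begin{aligned}G^2&=h(1-h)-b(1-b)n_2^2\\&=(1-h)(h-b)+bn_3^2\\&=h(b-h)+(1-b)n_1^2.\end{aligned}\tag{14}$$

**Step 1: Motion above the middle eigenvalue.** Put $b_*=b$ if $b<1$, and $b_*=0$ if $b=1$. While $h>b_*$, let $\xi=\sqrt{(h-b_*)/(1-h)}$. By (14), $G\ge(1-h)\xi$ and $\xi G\le h$. Hence

$$-\xi'=\frac{\kappa G^2(1-b_*)}{\xi(1-h)^2}\ge\kappa G,\qquad \kappa'\ge\xi G.$$

It follows that $-(\arctan(\xi/\kappa))'\ge G$. Thus $S\le\pi/2$ as long as $h>b_*$. This settles $b\in\{0,1\}$, and also the case where $h>b$ at all times. We exclude these cases from now on.

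**Step 2: A logarithmic bound.** Put $\tau=\kappa/\sqrt h$, which increases to infinity, and $\rho=G/\sqrt h\le1$. Then

$$\tau'\ge G(\rho^{-1}+\rho\tau^2).$$

The bracket is at least $1+\tau^2$ when $\tau\le1$, and it is always at least $2\tau$. Therefore

$$S\le\frac\pi4+\frac12\ln\tau\qquad\text{whenever }\tau\ge1.\tag{15}$$

Let $\sigma_1$ be the first time at which both $h\le b$ and $\tau\ge4.5$. Either $\sigma_1=0$, or $h>b$ before $\sigma_1$, or $\tau(\sigma_1)=4.5$. In each case, Step 1 or (15) gives

$$S(\sigma_1)\le\pi/2.\tag{16}$$

After $\sigma_1$, (14) gives $-(\arcsin\sqrt{h/b})'\ge\kappa G$. Using $\arcsin x\le\pi x/2$, we obtain

$$S(\sigma_*)-S(\sigma_1)\le\frac{\pi}{2\tau(\sigma_1)\sqrt b}.$$

This is at most $\pi/2$ if $b\ge1/20$. It remains to treat $b<1/20$.

**Step 3: Coordinates below the middle eigenvalue.** In components, (10) reads

$$\begin{aligned}n_1'&=bn_2n_3-\kappa(1-h)n_1,\\ n_2'&=-n_1n_3-\kappa(b-h)n_2,\\ n_3'&=(1-b)n_1n_2+\kappa hn_3.\end{aligned}\tag{17}$$

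From $\sigma_1$ on, we have $bn_3^2-(1-b)n_1^2=b-h\ge0$. Thus $n_3=0$ would force $G=0$. Changing the signs of two coordinates preserves (17), so we may assume $n_3>0$. Write

$$\mathbf n=(\tanh\eta,\ \operatorname{sech}\eta\sin\psi,\ \operatorname{sech}\eta\cos\psi),\qquad|\psi|<\pi/2.$$

Put $p=n_1(1-b\sin^2\psi)$ and $f=b\sin\psi\cos\psi$. Then

$$\psi'=-p-\kappa f,\qquad \eta'=f-\kappa p,\qquad G=\operatorname{sech}\eta\,\sqrt{p^2+f^2}.\tag{18}$$

The identity $h=b\sin^2\psi+n_1^2(1-b\sin^2\psi)$ and $h\le b$ give $n_1^2\le h\cos^2\psi/(1-b)$. Also, $n_1^2\le h<1/20$, so $|n_1|\le|\eta|\le|n_1|/0.95$. Consequently,

$$|\sin\psi|\le\sqrt{h/b},\qquad |\eta|\le1.1\sqrt h\cos\psi,\qquad \tfrac34|\eta|\le|p|\le|\eta|.\tag{19}$$

The quantities $p$ and $\eta$ have the same sign.

**Step 4: Strong damping.** Let $\sigma_2$ be the first time from $\sigma_1$ on with $\kappa\ge2.2\sqrt b$. Write $\tau_2$ and $\psi_2$ for the values there. We claim that

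$$S(\sigma_*)-S(\sigma_2)\le\min\Big\{\frac\pi2,\ |\psi_2|+\frac{4.3}{\tau_2}\Big\}.\tag{20}$$

Consider an interval after $\sigma_2$ on which $\psi\ne0$. By the symmetry $(\psi,\eta)\mapsto(-\psi,-\eta)$, assume $\psi>0$, so that $f>0$. Define

$$F=\frac{2f}{\kappa^2}-\frac{3\eta}\kappa,\qquad \Phi=\psi+F_+.$$

We show that $-\Phi'\ge G$ almost everywhere.

*Case (i): $F\le0$.* By (19), $p\ge f/(2\kappa)$. Hence $-\Phi'=p+\kappa f\ge\sqrt{p^2+f^2}\ge G$.

*Case (ii): $F>0$.* Here $\partial F/\partial\kappa=-(F+2f/\kappa^2)/\kappa<0$. By (18),

$$-\Phi'\ge m(p+\kappa f)+3(f/\kappa-p),\qquad m=1+\frac{2b\cos2\psi}{\kappa^2}\in\Big[\frac12,\frac32\Big].$$

If $p\le0$, the right side is at least $\frac32|p|+(\kappa/2+3/\kappa)f$. If $p>0$, then $p\le\eta<2f/(3\kappa)$, and it is at least $p+(\kappa/2+2/(3\kappa))f$. Both expressions are at least $|p|+f\ge G$.

The integral of $G$ over such an interval is therefore at most the initial value of $\Phi$. By (19) and $\kappa\ge2.2\sqrt b$,

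$$\Phi\le|\psi|+\frac{4.3\cos\psi}{\tau}.\tag{21}$$

On an interval that starts at a zero of $\psi$, the initial value is at most $3.3/\tau$.

It remains to count the zeros. Where $n_2\ne0$, the ratio $\varrho=n_1/(\sqrt b\,n_2)$ satisfies

$$\varrho'=\sqrt b\,n_3(1+\varrho^2)-\kappa(1-b)\varrho.$$

From $\sigma_2$ on, this is negative at $\varrho=1$. By (17), the zeros of $n_2$ are simple, and $\varrho$ tends to $+\infty$ just before each zero and to $-\infty$ just after it. Thus $\psi$ has at most one zero in $[\sigma_2,\sigma_*)$.

If there is no zero after $\sigma_2$, then (20) follows from (21), since $\tau_2\ge4.5$ and $|\psi|+\cos\psi\le\pi/2$.

If there is such a zero, then $\varrho(\sigma_2)>1$. Taking $\psi_2>0$, we have at $\sigma_2$

$$\eta>\sqrt b\,n_2\ge0.97\sqrt b\sin\psi\ge\frac{2f}{3\kappa},$$

so $\Phi(\sigma_2)=\psi_2$. Moreover, $bn_3^2\ge(1-b)n_1^2>(1-b)bn_2^2$. This gives $\tan^2\psi_2<1/0.95$, and hence $\psi_2<0.8$. The two intervals together contribute at most $\psi_2+3.3/\tau_2<1.54<\pi/2$. This proves (20).

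**Step 5: The remaining interval.** If $\sigma_2=\sigma_1$, then (16) and (20) finish the proof. Otherwise $\kappa(\sigma_2)=2.2\sqrt b$, and (19) gives $|\sin\psi_2|\le2.2/\tau_2<1/2$. Hence $|\psi_2|\le2.4/\tau_2$, and

$$S(\sigma_*)-S(\sigma_2)\le7/\tau_2.\tag{22}$$

*Case (i): $\tau_2\le80$.* By (15) and (22),

$$S(\sigma_*)\le\frac\pi4+\frac12\ln\tau_2+\frac7{\tau_2}.$$

The right side is convex in $\ln\tau_2$ and is below $3.10$ at both $\tau_2=4.5$ and $\tau_2=80$. Hence $S(\sigma_*)<\pi$.

*Case (ii): $\tau_2>80$.* Let $\bar\sigma$ be the first time in $[\sigma_1,\sigma_2]$ with $\tau\ge30$, and put $\bar\kappa=\kappa(\bar\sigma)$. By (15) or (16), $S(\bar\sigma)<2.49$. On $[\bar\sigma,\sigma_2]$,

$$\bar\kappa\le\kappa\le2.2\sqrt b,\qquad n_1^2+n_2^2\le h/b\le(2.2/30)^2.$$

In particular, $n_3\ge0.99$ and $h\le0.001$.

We use the standard cross-term Lyapunov function of a damped oscillator. Put $x=n_1$ and $y=\sqrt b\,n_2$, so that $h=x^2+y^2$, and define

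$$V=h-\frac{\bar\kappa}{2\sqrt b}\,xy.$$

Then $0.45h\le V\le1.55h$. We have $G\ge|g_1|=(1-h)|x|$, and (17) gives

$$(xy)'=\sqrt b\,n_3(y^2-x^2)-\kappa(1+b-2h)xy.$$

Together with $h'=-2\kappa G^2$, these yield

$$-V'\ge\bar\kappa\big(1.49x^2+0.49y^2-1.16|xy|\big)\ge\frac{\bar\kappa h}{5}.$$

Since $G\le\sqrt h$, it follows that $-(\sqrt V)'\ge\bar\kappa G/(10\sqrt{1.55})$. Integration gives

$$S(\sigma_2)-S(\bar\sigma)\le\frac{15.5}{\tau(\bar\sigma)}<0.52.$$

Adding (22), we obtain $S(\sigma_*)<2.49+0.52+0.09<\pi$. ∎

## References

[1] A. Yazdanshenas and R. Faieghi, "Robust and agile quadrotor flight via adaptive unwinding-free quaternion sliding mode control," arXiv:2508.06568, 2025.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

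[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Transactions on Automatic Control*, vol. 56, pp. 2555–2566, 2011.

[4] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," arXiv:2011.03648.

[5] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[6] R.-Q. Dong, A.-G. Wu, and Y. Zhang, "Anti-unwinding sliding mode attitude maneuver control for rigid spacecraft," *IEEE Transactions on Automatic Control*, vol. 67, pp. 978–985, 2022; arXiv:2004.07001.

[7] B. Wie, H. Weiss, and A. Arapostathis, "Quaternion feedback regulator for spacecraft eigenaxis rotations," *Journal of Guidance, Control, and Dynamics*, vol. 12, pp. 375–380, 1989.

[8] J. Markdahl, J. Hoppe, L. Wang, and X. Hu, "A geodesic feedback law to decouple the full and reduced attitude," arXiv:1702.05646.

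[9] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013, Sec. 7.4.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[12] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989, Sec. 52.
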